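\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pd}{p_{\mathrm{data}}}
\newcommand{\hF}{\widehat F}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{When does the probability path alone keep an inexact generative model on the data manifold?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamical generative model follows a prescribed path of probability densities, but infinitely many vector fields follow the same path. Chandramoorthy and de Clercq showed that infinitesimal learning errors do not move mass off the data manifold, proposed the alignment of Lyapunov vectors as the mechanism, and left open how this robustness depends on the path. We determine exactly what the path implies, for errors of finite size. In dimension $D\ge2$, the laws that the models of a path predict under a given error are dense in a set described by one scalar differential equation. This gives a necessary and sufficient condition for all these models to be robust. Gaussian paths satisfy it for bounded errors of bounded divergence, and for larger errors we find the optimal bound on the distance to the data. Flow matching with Student noise of $\nu$ degrees of freedom has a sharp threshold instead. On a $d$-dimensional manifold, the worst-case lost mass jumps from zero to one when the normal component of the error exceeds $2\nu^{3/2}/(\nu+D-d)$. Finally, alignment is neither necessary nor sufficient for robustness. In particular, we construct a smooth, exact, aligned model in which an arbitrarily small constant error sends every sample to distance one from the data.
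\end{abstract}

\section{Introduction}

A dynamical generative model (GM) turns samples of a source density into samples of a target by integrating a vector field. Diffusion models \cite{song}, flow matching \cite{lipman} and stochastic interpolants \cite{albergo} are all designed in two steps. One first chooses a \emph{probability path} from the source to the target, and then a vector field that realizes it. The field is learned with errors, yet the generated samples often stay close to the support of the target. Which of the two choices is responsible?

Chandramoorthy and de Clercq \cite{cdc} call this phenomenon \emph{robustness of the support}. They show that the first-order response of the predicted density to a learning error vanishes wherever the target density does. They also give sufficient conditions for the leading Lyapunov vectors to be tangent to the data manifold, and propose this \emph{alignment} as the cause of robustness. They point out that no necessary condition is known, and close by raising the question of how robustness relates to the dynamics on probability space, which does not determine the dynamics on sample space. We answer this question and find how far both parts of their theory extend. Our contributions are the following.

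\textbf{The exact response to finite errors.} Fix a path and an error, and let the model range over all smooth realizations of the path. We identify the closure of the set of predicted laws (Theorem~\ref{thm:main}). The answer comes from a scalar ODE, built by rearranging the function that appears in the linear response formula of \cite{cdc}. It yields a necessary and sufficient condition for every realization to be robust (Theorem~\ref{thm:criterion}).

\textbf{Sharp thresholds.} Under bounded errors of bounded divergence, every realization of a Gaussian path is robust. On the diffusion schedule, the predicted law even has the same null sets as the target. On the flow matching schedule, an arbitrarily small constant error can produce any law on the manifold (Theorem~\ref{thm:gauss}). For errors that blow up at the terminal time, we find the optimal distance from the support, which is the same for all targets and dimensions (Theorem~\ref{thm:radius}). With heavy-tailed noise there is a finite critical error size (Theorem~\ref{thm:student}).

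\textbf{The limits of alignment.} The Lyapunov vectors can be prescribed, up to an error that is small in probability, independently of the predicted law. Robust models can therefore be misaligned (Theorem~\ref{thm:jac}). Conversely, an aligned model whose samples have vanishing response of every order can lose all its mass under every positive constant error normal to the data (Proposition~\ref{prop:ratchet}).

\section{Preliminaries: generative models as realizations of a path}

Let $D\ge2$, and let the target $\pd$ have compact support $M\subset\RR^D$. A \emph{path} is a family of probability densities $\rho_t(x)>0$, smooth on $[0,1)\times\RR^D$, with $\rho_t\to\pd$ weakly as $t\to1$. We use the same symbol for a density and its measure, and write $s_t=\nabla\log\rho_t$ for the score.

A vector field is \emph{admissible} if it is smooth on $[0,1)\times\RR^D$ and, for each $\tau<1$, is bounded by $C_\tau(1+|x|)$ for $t\le\tau$. A \emph{realization} of the path is an admissible field $v$ with
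\[
\partial_t\rho_t+\dv(\rho_tv_t)=0 .
\]
Its flow $F^t$ is an exact GM: $F^t_\sharp\rho_0=\rho_t$. We assume that one realization exists. We call initial points \emph{seeds}. All sets below are Borel.

A \emph{learning error} is an admissible field $\chi$. We write $\hF^t$ for the flow of $v+\chi$, and $q^v_t=\hF^t_\sharp\rho_0$ for the \emph{predicted law}. An \emph{output} of $v$ is a weak limit of $q^v_{t_k}$ along some stopping times $t_k\to1$.

\begin{definition}
Let $U_r=\{x:\dist(x,M)>r\}$. A realization $v$ is \emph{robust} to $\chi$ if $q^v_t(U_r)\to0$ as $t\to1$, for every $r>0$.
\end{definition}

\textbf{The response profile.} The linear response formula of \cite{cdc} sums the function
\[
g_t=-\dv\chi_t-\chi_t\cdot s_t=-\dv(\rho_t\chi_t)/\rho_t
\]
along trajectories. This function does not depend on $v$. We assume throughout that
\begin{equation}\label{eq:A}
\text{for each }\tau<1\text{ there is }c>0\text{ with}\quad\sup_{t\le\tau}\int e^{c|g_t|}\,d\rho_t<\infty .
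\end{equation}
No uniformity is required as $\tau\to1$. The \emph{response profile} is
\[
I_t(m)=\sup\Big\{\int\varphi\,g_t\,d\rho_t:\ 0\le\varphi\le1,\ \int\varphi\,d\rho_t=m\Big\},\qquad 0\le m\le1 .
\]
Order the points by the value of $g_t$, breaking ties by the first coordinate. The supremum is attained by the indicator of the \emph{top set} of mass $m$ in this order. The top sets are nested.

The profile is concave in $m$, jointly continuous, and zero at $m=0,1$. The equation
\begin{equation}\label{eq:ode}
\dot m=-I_t(m)
\end{equation}
has a flow $\Gamma_{s,t}$, from time $s$ to time $t$, of increasing homeomorphisms of $[0,1]$. These facts are proved in Appendix~\ref{app:profile}. We write $\Gamma_t=\Gamma_{0,t}$ and $\Lambda_t=\Gamma_t^{-1}$.

\section{What a GM can predict under finite learning errors}

\begin{theorem}[The set of predicted laws]\label{thm:main}
For $0<\tau<1$, the weak closure of the set of laws $q^v_\tau$, as $v$ ranges over all realizations, is
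\[
\mathcal K_\tau=\big\{\text{probability measures }\mu:\ \mu(A)\le\Lambda_\tau(\rho_\tau(A))\text{ for all }A\big\}.
\]
Moreover, $\sup_v q^v_\tau(A)=\Lambda_\tau(\rho_\tau(A))$ for every set $A$.
\end{theorem}

To see the idea, follow a set under the perturbed flow. Its predicted mass stays constant. Its mass under $\rho_t$ changes only through the error, and falls fastest when the set is a top set. The path allows any rearrangement that preserves $\rho_t$, so a realization can keep returning the set to that position.

\textbf{Mass balance.} Let $\Phi_{s,t}$ be the flow of $v+\chi$ from time $s$ to time $t$. Liouville's formula and the continuity equation give
\[
\partial_t\big[(\rho_t\circ\Phi_{s,t})\det d\Phi_{s,t}\big]=-G_{s,t},\qquad
G_{s,t}:=\big((g_t\rho_t)\circ\Phi_{s,t}\big)\det d\Phi_{s,t}.
\]
Hence, for every set $A$,
\begin{equation}\label{eq:balance}
\rho_t(\Phi_{s,t}A)-\rho_s(A)=-\int_s^t\!\int_AG_{s,r}\,dx\,dr=-\int_s^t\!\int_{\Phi_{s,r}A}g_r\,d\rho_r\,dr .
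\end{equation}

\textbf{Rearranging without leaving the path.} The next lemma is proved in Appendix~\ref{app:stir}. It requires $D\ge2$.

\begin{lemma}[Rearrangement]\label{lem:move}
Let $v$ be a realization and $0<\tau<1$. Let $(E_i)$ and $(B_i)$ be finite partitions of $\RR^D$ with $\rho_\tau(\hF^\tau E_i)=\rho_\tau(B_i)$. For every $\delta>0$, one can change $v$ on a compact subset of $(\tau-\delta,\tau)\times\RR^D$ to a realization for which
\[
\sum_i\rho_\tau(\hF^\tau E_i\,\triangle\,B_i)<\delta,\qquad \sum_i|q_\tau(B_i)-\rho_0(E_i)|<\delta .
\]
\end{lemma}

\begin{lemma}[Following the scalar equation]\label{lem:track}
Let $v$ be a realization and $0\le s<\tau<1$. Let $E_1\subset\dots\subset E_n$ satisfy $m_i:=\rho_s(\hF^sE_i)\in(0,1)$. For every $\delta>0$, one can change $v$ on a compact subset of $(s,\tau)\times\RR^D$ to a realization with $|\rho_\tau(\hF^\tau E_i)-\Gamma_{s,\tau}(m_i)|<\delta$ for all $i$.
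\end{lemma}

\begin{proof}
For the original field, $G_{t,r}$ is pointwise continuous in $(t,r)$. Its norm $\|G_{t,r}\|_1=\|g_r\rho_r\|_1$ is also continuous (Appendix~\ref{app:profile}). By Scheff\'e's lemma it is continuous in $L^1$, and hence uniformly continuous for $s\le t\le r\le\tau$. Thus \eqref{eq:balance} gives
\begin{equation}\label{eq:step}
\rho_{t+h}(\Phi_{t,t+h}A)=\rho_t(A)-h\int_Ag_t\,d\rho_t+o(h),
\end{equation}
uniformly in $A$ and $t\in[s,\tau-h]$.

Put $h=(\tau-s)/N$ and $t_j=s+jh$. For $j=1,\dots,N-1$ in turn, apply Lemma~\ref{lem:move} inside $(t_{j-1},t_j)$ to move the sets $\hF^{t_j}E_i$ onto the top sets of $g_{t_j}$ with the same masses. Both families are nested, so their successive differences form partitions to which the lemma applies. Take the accuracy high enough that the masses change by at most $h^2$, and that the new masses $m_i^j=\rho_{t_j}(\hF^{t_j}E_i)$ satisfy
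\[
\Big|\int_{\hF^{t_j}E_i}g_{t_j}\,d\rho_{t_j}-I_{t_j}(m_i^j)\Big|\le h .
\]
By \eqref{eq:step}, $m_i^1=m_i+O(h)$ and $m_i^{j+1}=m_i^j-hI_{t_j}(m_i^j)+o(h)$, uniformly in $j\ge1$. This is a consistent Euler scheme for \eqref{eq:ode}. The exact solutions stay in a compact subset of $(0,1)$, near which $I_t$ is uniformly Lipschitz. So the scheme converges as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Given $A$, put $E=(\hF^\tau)^{-1}A$ and $m(t)=\rho_t(\hF^tE)$. Then $m(0)=q^v_\tau(A)$ and $m(\tau)=\rho_\tau(A)$. By \eqref{eq:balance}, $\dot m\ge-I_t(m)$. Comparison with \eqref{eq:ode} gives $m(\tau)\ge\Gamma_\tau(m(0))$, so $q^v_\tau\in\mathcal K_\tau$. The set $\mathcal K_\tau$ is weakly closed: its inequalities pass to the limit for open sets, and then extend to all sets by outer regularity.

\emph{Lower bound.} Let $\mu\in\mathcal K_\tau$, and let $B_1,\dots,B_n$ be a partition into sets of positive $\rho_\tau$-mass. It suffices to make $\sum_j|q^v_\tau(B_j)-\mu(B_j)|$ arbitrarily small for each such partition.

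Let $\mathcal B\subset(0,1)$ be the finite set of $\rho_\tau$-masses of proper nonempty unions of cells. For small $\eta>0$, choose nested sets $E_b$, $b\in\mathcal B$, with $\rho_0(E_b)=\Lambda_\tau(b)-\eta$. Lemma~\ref{lem:track} gives a realization with $\rho_\tau(\hF^\tau E_b)<b$ for all $b\in\mathcal B$. Its predicted law $q$ therefore satisfies
\begin{equation}\label{eq:lorenz}
\ell(b):=\max\{q(A):\rho_\tau(A)=b\}\ge\Lambda_\tau(b)-\eta,\qquad b\in\mathcal B .
\end{equation}

For finitely many atomless finite measures, the set of their values on all partitions into $n$ cells is compact and convex \cite{dww}. Hence so is
\[
\mathcal C=\big\{(q(A_j))_{j\le n}:\ (A_j)\text{ a partition with }\rho_\tau(A_j)=\rho_\tau(B_j)\text{ for all }j\big\}.
\]
Take $f\in[-1,1]^n$ and relabel the cells so that $f_1\ge\dots\ge f_n$. Put $b_j=\rho_\tau(B_1\cup\dots\cup B_j)$. Choose the partition in which $A_1\cup\dots\cup A_j$ is the top set of $dq/d\rho_\tau$ of mass $b_j$. Summation by parts, \eqref{eq:lorenz}, and the inequality $\mu(B_1\cup\dots\cup B_j)\le\Lambda_\tau(b_j)$ give
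\[
\sum_jf_jq(A_j)=f_n+\sum_{j<n}(f_j-f_{j+1})\,\ell(b_j)\ge\sum_jf_j\mu(B_j)-2\eta .
\]
By convex separation, some point of $\mathcal C$ lies within $\ell^1$-distance $2\eta$ of $(\mu(B_j))_j$. Lemma~\ref{lem:move} moves the corresponding partition onto $(B_j)$, which proves the first claim.

For the second claim, the cases $\rho_\tau(A)\in\{0,1\}$ are trivial. Otherwise use \eqref{eq:lorenz} for the partition $\{A,A^c\}$, and move a maximizing set onto $A$.
\end{proof}

Robustness concerns a single realization as $t\to1$. The bound remains exact in this limit.

\begin{theorem}[A necessary and sufficient condition for robustness]\label{thm:criterion}
\leavevmode
\begin{enumerate}
\item[(i)] For every set $A$,
\[
\sup_v\ \limsup_{t\to1}\ q^v_t(A)=\limsup_{t\to1}\ \Lambda_t(\rho_t(A)).
\]
In particular, every realization is robust to $\chi$ if and only if $\Lambda_t(\rho_t(U_r))\to0$ for every $r>0$.
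\item[(ii)] Let $M'$ be a nonempty closed set. Suppose that $\Gamma_t(u)/\rho_t(B)\to0$ for every $u<1$ and every open ball $B$ centered in $M'$. Then there is one realization that has every probability measure on $M'$ as an output.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we change a realization successively on intervals $(t_{k-1},t_k)$, with $t_0=0$ and $t_k\uparrow1$. Only finitely many changes occur before any $\tau<1$, so the result is a realization.

(i) Theorem~\ref{thm:main} gives ``$\le$''. For the reverse inequality, take $0<u'<u$ with $u$ smaller than the right side. Choose $t_k\uparrow1$ with $\Gamma_{t_k}(u)<\rho_{t_k}(A)$ for $k\ge1$, and a set $E$ with $\rho_0(E)=u'$. We maintain the inequality
\begin{equation}\label{eq:room}
\rho_{t_k}(\hF^{t_k}E)<\Gamma_{t_k}(u),
\end{equation}
which holds for $k=0$. Since $\Gamma_{t_{k-1},t_k}$ is strictly increasing, Lemma~\ref{lem:track} carries it from $k-1$ to $k$. Then $A$ has a subset with the same $\rho_{t_k}$-mass as $\hF^{t_k}E$. Move $\hF^{t_k}E$ onto this subset by Lemma~\ref{lem:move}, accurately enough that \eqref{eq:room} survives and $q_{t_k}(A)\ge u'-1/k$. The resulting realization has $\limsup q_t(A)\ge u'$.

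(ii) Let $(\mu_k)$ list a countable dense family of finitely supported probability measures on $M'$, each infinitely often. At stage $k$, write $\mu_k=\sum_jw_j\delta_{y_j}$ and take disjoint balls $B_j$ of radius at most $1/k$ about the $y_j$. Take disjoint sets $E_j$ with $\rho_0(E_j)=w_jk/(k+1)$, and let $E$ be their union. Then $\rho_{t_{k-1}}(\hF^{t_{k-1}}E)=\Gamma_{t_{k-1}}(u)$ for some $u\in(0,1)$.

Choose $t_k>\max(t_{k-1},1-1/k)$ with $\Gamma_{t_k}(u)<\min_j\rho_{t_k}(B_j)$. Lemma~\ref{lem:track} makes $\rho_{t_k}(\hF^{t_k}E)$ smaller than this minimum. Lemma~\ref{lem:move} then moves each $\hF^{t_k}E_j$ onto a subset of $B_j$, with accuracy $1/k$. Thus $q_{t_k}-\mu_k\to0$ in the bounded Lipschitz metric.
\end{proof}

\begin{remark}[Infinitesimal errors]
Suppose that $K=\int_0^1\|g_t\|_{L^1(\rho_t)}\,dt<\infty$, and use the error $\epsilon\chi$. Solutions of $\dot m=-\epsilon I_t(m)$ move by at most $\epsilon K$. For $m\le\epsilon$ it follows that
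\[
\Lambda_\tau(m)\le m+\epsilon\int_0^1\max_{n\le\epsilon(1+K)}I_t(n)\,dt .
\]
By dominated convergence, $\sup_v\limsup_{t\to1}q^v_t(U_r)=o(\epsilon)$. This recovers the first-order conclusion of \cite{cdc}, uniformly over realizations and also for singular targets.
\end{remark}

\begin{remark}[Stochastic samplers]
Noise cannot increase the worst case. Put $t_j=jh$, and alternate the time-$h$ flow $\Psi_j$ of $\chi_{t_j}$ with any Markov kernel that takes $\rho_{t_j}$ to $\rho_{t_{j+1}}$. Let $m_j$ be the probability of ending in $A$ at time $\tau$ when starting from $\rho_{t_j}$ at step $j$. As in \eqref{eq:step}, $\Psi_{j\sharp}\rho_{t_j}=(1+hg_{t_j})\rho_{t_j}+o(h)$ in $L^1$. Hence $|m_j-m_{j+1}|=O(h)$ and $m_j\le m_{j+1}+hI_{t_j}(m_{j+1})+o(h)$, uniformly in the kernels. Every limit of the interpolated sequence satisfies $\dot m\ge-I_t(m)$, so $\limsup_{h\to0}m_0\le\Lambda_\tau(\rho_\tau(A))$.
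\end{remark}

\section{Sharp thresholds for standard paths}

Let $\rho_t$ be the law of $X_t=\alpha_tY+\sigma_tZ$, where $Y\sim\pd$ and $Z$ is independent noise. The schedules are smooth on $[0,1)$, with $0\le\alpha_t\le1$, $\dot\sigma_t<0$, and $(\alpha_t,\sigma_t)\to(1,0)$. For Gaussian or Student noise, the \emph{standard realization} $\EE[\dot\alpha_tY+\dot\sigma_tZ\mid X_t=x]$ is admissible because $Y$ is bounded. Diffusion models have $\sigma_t\asymp\sqrt{1-t}$, and flow matching has $\sigma_t=1-t$. A \emph{closed} submanifold means a compact one without boundary.

\textbf{Gaussian noise.} Let $Z$ be standard Gaussian. Assume that $|\chi_t|\le a_t$ and $|\dv\chi_t|\le b_t$, with $a_t,b_t$ continuous on $[0,1)$. The score $s_t(x)=-\EE[Z\mid X_t=x]/\sigma_t$ grows at most linearly, so \eqref{eq:A} holds. Put
\[
z(m)=\sqrt{2\log(1/m)},\qquad \bar a_t=\int_0^t\frac{a_s}{\sigma_s}\,ds,\qquad \bar b_t=\int_0^tb_s\,ds .
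\]

\begin{theorem}[Diffusion and flow matching]\label{thm:gauss}
For every realization and every set $A$ of positive Lebesgue measure,
\begin{equation}\label{eq:z}
\big|z(q^v_t(A))-z(\rho_t(A))\big|\le C_t:=\bar a_t+\big(2\sqrt D\,\bar a_t+2\bar b_t\big)^{1/2}.
\end{equation}
If $a_t$ and $b_t$ are bounded, the following hold.
\begin{enumerate}
\item[(i)] Every realization is robust.
\item[(ii)] If $\int_0^1dt/\sigma_t<\infty$, every output of every realization has the same null sets as $\pd$.
\item[(iii)] Suppose that $\int_0^1dt/\sigma_t=\infty$ and that $M$ is a closed $C^1$ submanifold of dimension less than $D$. For every constant error $\chi\ne0$, some realization has every probability measure on $M$ as an output.
\end{enumerate}
\end{theorem}

\begin{proof}
Gaussian concentration gives $\EE e^{\lambda(|Z|-\sqrt D)}\le e^{\lambda^2/2}$ for $\lambda\ge0$. By Jensen's inequality, the conditional mean of $|Z|$ on an event of probability $m$ is at most $\sqrt D+z(m)$. So if $\rho_t(A)=m$, then
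\begin{equation}\label{eq:gprofile}
\int_A|g_t|\,d\rho_t\le m\Big(b_t+\frac{a_t}{\sigma_t}\big(\sqrt D+z(m)\big)\Big).
\end{equation}
Sets of full measure satisfy \eqref{eq:z} trivially. Otherwise, let $m(t)\in(0,1)$ be the mass of a set carried by the perturbed flow, and put $\zeta=z(m)$. By \eqref{eq:balance} and \eqref{eq:gprofile},
\[
|\dot\zeta|\le a_t/\sigma_t+\beta_t/\zeta,\qquad\beta_t=b_t+\sqrt D\,a_t/\sigma_t .
\]
The function $\bar a_t+(\zeta(0)^2+2\int_0^t\beta)^{1/2}$ is a supersolution, so $\zeta(t)\le\zeta(0)+C_t$. Reversing time gives $\zeta(0)\le\zeta(t)+C_t$. This proves \eqref{eq:z}.

(i) The Gaussian tail bound and $\alpha_t\to1$ give
\begin{equation}\label{eq:tail}
\liminf_{t\to1}\ \sigma_t\,z(\rho_t(U_r))\ge r .
\end{equation}
Since $\sigma_t/\sigma_s\le1$ for $s\le t$, dominated convergence gives $\sigma_t\bar a_t\to0$. Thus $\sigma_tC_t\to0$, and $z(q^v_t(U_r))\to\infty$ by \eqref{eq:z}.

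(ii) Now $C_t\le C$. Let $\mu$ be an output. The inequalities $z(\mu(A))\le z(\pd(A))+C$ and $z(\pd(A))\le z(\mu(A))+C$ hold whenever $\partial A$ is null for $\mu+\pd$. Such sets approximate every set in $(\mu+\pd)$-measure, so the inequalities hold for all $A$. Finally, $z(m)=\infty$ exactly when $m=0$.

(iii) Put $e=\chi/|\chi|$. At a maximizer of $e\cdot y$ on $M$, the vector $e$ is normal to $M$, so nearby chords of $M$ are almost orthogonal to $e$. Hence this point has a neighborhood $M_0\subset M$ such that $\dist(y+se,M)\ge s/2$ for all $y\in M_0$ and all $s$ in some interval $(0,s_0)$.

Let $p=\pd(M_0)>0$, and choose $K$ with $\PP(|Z|>K)\le p/4$. The tube of radius $K\sigma_t$ about $\alpha_tM$ contains $X_t$ with probability at least $1-p/4$. For $t$ near $1$, it contains $X_t+5K\sigma_te$ with probability at most $1-3p/4$. Therefore
\[
p\le\|\rho_t-\rho_t(\cdot-5K\sigma_te)\|_1\le5K\sigma_t\|\partial_e\rho_t\|_1 .
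\]
Since $\max_mI_t(m)=\frac12|\chi|\,\|\partial_e\rho_t\|_1$, concavity gives $I_t(m)\ge c\min(m,1-m)/\sigma_t$ with $c>0$. So $\Gamma_t(u)\to0$ for every $u<1$. Every open ball $B$ centered in $M$ has $\liminf\rho_t(B)\ge\pd(B)>0$. Apply Theorem~\ref{thm:criterion}(ii).
\end{proof}

The two schedules can describe the same noisy densities, up to scaling and a change of time. The difference between (ii) and (iii) lies in the clock with respect to which the error is bounded. We next let the error grow as $t\to1$.

\begin{theorem}[The optimal distance from the support]\label{thm:radius}
For a Gaussian path, suppose that
\[
a=\limsup_{t\to1}\frac{\sigma_ta_t}{|\dot\sigma_t|}\quad\text{and}\quad b=\limsup_{t\to1}\frac{\sigma_t^3b_t}{|\dot\sigma_t|}
\]
are finite, and put
\[
R=\frac{a+\sqrt{a^2+4b}}2 .
\]
Then $q^v_t(U_r)\to0$ for every realization and every $r>R$. Conversely, for every target, every $a\ge0$ and every $b>0$, there are an error with these constants and a realization whose outputs are exactly the probability measures on $\{x:\dist(x,M)\le R\}$.
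\end{theorem}

For the probability flow ODE of an Ornstein--Uhlenbeck process, $\chi$ is the score error and $\sigma_t|\dot\sigma_t|\to1$. Thus errors of size $o(\sigma^{-2})$ with divergence $o(\sigma^{-4})$ are harmless to the support for every realization, and neither exponent can be improved.

\begin{proof}
Fix $u\in(0,1)$. Write $m=\Gamma_t(u)$, $\sigma=\sigma_t$ and $\xi=\sigma z(m)$, and use the time $s=\log(1/\sigma)$. Since $\xi^2/2=\sigma^2\log(1/m)$, equation \eqref{eq:ode} becomes
\begin{equation}\label{eq:xi}
\frac{d}{ds}\frac{\xi^2}2=-\xi^2+Q,\qquad Q=\frac{\sigma^3I_t(m)}{|\dot\sigma|\,m}.
\end{equation}
By \eqref{eq:gprofile}, $Q\le b+a\xi+o(1)(1+\xi)$. As $R$ is the largest root of $\xi^2=a\xi+b$, we get $\limsup\xi\le R$. For $r>R$, \eqref{eq:tail} then gives $\rho_t(U_r)<\Gamma_t(u)$ near $t=1$. By Theorem~\ref{thm:main}, $q^v_t(U_r)<u$. Since $u$ is arbitrary, the first claim follows.

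For the converse, take
\[
\chi_t(x)=\frac{|\dot\sigma|}{\sigma}\big(a\,e_1-b\,\sigma\sin(x_2/\sigma^3)\,e_2\big).
\]
This error has the required constants, and
\[
\frac{\sigma^3g_t(x)}{|\dot\sigma|}=b\cos(x_2/\sigma^3)+a\sigma\,\EE[Z_1\mid X_t=x]-b\sigma^2\sin(x_2/\sigma^3)\,\EE[Z_2\mid X_t=x].
\]
Fix a small $\eta>0$. We test the profile on the sets $A_c=\{x_1>c,\ \cos(x_2/\sigma^3)>1-\eta\}$. The phase $Z_2/\sigma^2$ becomes uniform modulo $2\pi$. So for small $\sigma$, the cosine condition has probability at least some $p_\eta>0$, conditionally on any value of $Y$. Thus every $m<p_\eta$ equals $\rho_t(A_c)$ for some $c$.

Put $y^*=\max_{y\in M}y_1$. We claim that for this $c$ and small $\sigma$, uniformly in $m<p_\eta$,
\begin{equation}\label{eq:claim}
\sigma\,\EE[Z_1\mid X_t\in A_c]\ge\max(0,\ c-\alpha_ty^*)\ge\xi-2\eta .
\end{equation}
Given $(Y,Z_2)$, the event is empty or restricts $Z_1$ to an upper half-line on which $\sigma Z_1>c-\alpha_ty^*$. This proves the first inequality. For the second, we may assume $\xi\ge2\eta$. For small $\sigma$, uniformly in such $\xi$,
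\[
\rho_t(A_{\alpha_ty^*+\xi-2\eta})\ge p_\eta\,\PP(Y_1>y^*-\eta)\,\PP\big(Z_1>(\xi-\eta)/\sigma\big)>e^{-\xi^2/2\sigma^2}=m .
\]
Hence $c\ge\alpha_ty^*+\xi-2\eta$, which proves \eqref{eq:claim}. Bounding the conditional mean of $|Z_2|$ by $\sqrt D+z(m)$, we obtain
\begin{equation}\label{eq:Qlow}
Q\ge b(1-\eta)+a(\xi-2\eta)-b\sigma(\sigma\sqrt D+\xi)\qquad\text{for all }m<p_\eta .
\end{equation}

Take $\eta$ so small that $b(1-\eta)>2a\eta$. By \eqref{eq:Qlow}, $I_t(p_\eta/2)\ge c'|\dot\sigma|/\sigma^3$ near $t=1$, with $c'>0$. This is not integrable. By concavity, $I_t(m)\ge(1-u)I_t(p_\eta/2)$ for $p_\eta/2\le m\le u$. So $\Gamma_t(u)$ eventually falls below $p_\eta$, and \eqref{eq:Qlow} applies from then on. Inserting it in \eqref{eq:xi} and letting $\eta\to0$ gives $\xi\to R$.

An open ball $B$ centered in $\{\dist(\cdot,M)\le R\}$ contains a point at distance less than $R$ from $M$. Therefore $\limsup\sigma z(\rho_t(B))<R$, and so $\Gamma_t(u)/\rho_t(B)\to0$. Theorem~\ref{thm:criterion}(ii) produces all the stated outputs, and the first claim excludes any others.
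\end{proof}

\textbf{Heavy-tailed noise.} Now let $Z$ have the Student density $k(w)\propto(1+|w|^2/\nu)^{-(\nu+D)/2}$, with $\nu>0$. This kernel is used in \cite{pfgm,pandey}. Take the flow matching schedule $\alpha_t=t$, $\sigma_t=1-t$.

\begin{theorem}[A critical error size]\label{thm:student}
Let $\pd$ have a positive continuous density on a closed $C^1$ submanifold $M$ of dimension $0\le d<D$. Let $\chi$ and $\dv\chi$ be bounded, and let $\chi$ extend continuously to $[0,1]\times\RR^D$. With $P_y$ the projection onto the normal space at $y$, put
\[
\epsilon=\max_{y\in M}|P_y\chi_1(y)|,\qquad \epsilon_c=\frac{2\nu^{3/2}}{\nu+D-d}.
\]
If $\epsilon<\epsilon_c$, every realization is robust. If $\epsilon>\epsilon_c$, some realization has every probability measure on $\RR^D$ as an output.
\end{theorem}

\begin{proof}
We have $\sigma_ts_t(x)=\EE[\nabla\log k(Z)\mid X_t=x]$, and $\nabla\log k$ is bounded and vanishes at infinity. Hence $\sigma_tg_t$ is uniformly bounded, and \eqref{eq:A} holds. Also, $\sigma_tg_t(x)\to0$ when $t\to1$ and $\dist(x,tM)/\sigma_t\to\infty$.

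Next let $t\to1$ and $x=ty_t+\sigma_tw_t$, with $y_t\in M$, $y_t\to y$ and $w_t\to w$. Let $\pi_t$ be $\sigma_t^{-d}$ times the law of $t(Y-y_t)/\sigma_t$. Then
\[
\sigma_ts_t(x)=\frac{\int\nabla k(w_t-u)\,d\pi_t(u)}{\int k(w_t-u)\,d\pi_t(u)} .
\]
The measures $\pi_t$ converge vaguely to a positive multiple of Lebesgue measure on $T_yM$, and give mass at most $Cr^d$ to balls of radius $r$. Both $k$ and $\nabla k$ are $O(|w|^{-\nu-D})$, so we may pass to the limit in both integrals. The integral of $k(w-\cdot)$ over $T_yM$ is proportional to $(1+|P_yw|^2/\nu)^{-(\nu+D-d)/2}$. Therefore
\[
\sigma_tg_t(x)\to g_*(y,w):=(\nu+D-d)\,\frac{\chi_1(y)\cdot P_yw}{\nu+|P_yw|^2}.
\]
The maximum of $g_*$ is $\kappa=\epsilon(\nu+D-d)/(2\sqrt\nu)=\nu\epsilon/\epsilon_c$.

Every sequence $(t,x)$ with $t\to1$ has a subsequence of one of the two types above. Thus $\limsup\sigma_t\sup_xg_t\le\kappa$, and $I_t(m)\le(\kappa+o(1))m/\sigma_t$ uniformly in $m$. It follows that $\Gamma_t(u)\ge\sigma_t^{\kappa+o(1)}$ for each $u\in(0,1)$. On the other hand, $\rho_t(U_r)=O(\sigma_t^\nu)$. If $\kappa<\nu$, then eventually $\rho_t(U_r)<\Gamma_t(u)$, and Theorem~\ref{thm:criterion}(i) gives robustness.

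Now let $\kappa>\nu$. The variables $\sigma_tg_t(X_t)$ converge boundedly to $g_*(Y,Z)$, which has mean zero and essential supremum $\kappa$. So $\sigma_tI_t$ converges uniformly to the profile $I_*$ of this variable. This profile is positive on $(0,1)$, and $I_*(m)/m\to\kappa$ as $m\to0$. Positivity and $\int dt/\sigma_t=\infty$ give $\Gamma_t(u)\to0$ for $u<1$.

Choose $\kappa'\in(\nu,\kappa)$ and $m_0$ with $I_*(m_0)>\kappa'm_0$. By concavity, $I_t(m)\ge\kappa'm/\sigma_t$ for all $m\le m_0$ and $t$ near $1$. Hence $\Gamma_t(u)=O(\sigma_t^{\kappa'})$. Every ball $B$ has $\rho_t(B)\ge c_B\sigma_t^\nu$ with $c_B>0$, so Theorem~\ref{thm:criterion}(ii) applies with $M'=\RR^D$.
\end{proof}

Above the threshold, the choice of realization does matter. For $M=\{0\}$, the standard realization $-x/(1-t)$ is robust to every bounded error, because its perturbed trajectories are $O((1-t)\log\frac1{1-t})$ as $t\to1$.

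\section{Why alignment does not decide robustness}

The Lyapunov vectors of \cite{cdc} are the left singular vectors of $dF^\tau$. A model is aligned when the leading $d$ of them span the tangent space of the data manifold. These vectors, and all gaps between the finite-time Lyapunov exponents, are determined by the normalized Jacobian
\[
J^v_\tau(y)=\frac{dF^\tau(x)}{(\det dF^\tau(x))^{1/D}}\in SL(D,\RR),\qquad y=F^\tau(x).
\]

\begin{theorem}[Lyapunov vectors can be prescribed]\label{thm:jac}
Fix any path and error.
\begin{enumerate}
\item[(i)] Let $\mu\in\mathcal K_\tau$, and let $J^*:\RR^D\to SL(D,\RR)$ be Borel. There are realizations $v_n$ with $q^{v_n}_\tau\to\mu$ weakly and $J^{v_n}_\tau\to J^*$ in $\rho_\tau$-probability.
\item[(ii)] Let $v$ be a realization and let $0=\tau_0<\tau_1<\cdots$ tend to $1$. Take any $\delta_k>0$ and Borel maps $J_k^*:\RR^D\to SL(D,\RR)$. There is a realization $\tilde v$ such that, for every $k\ge1$,
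\[
|\tilde v-v|\le\delta_k\ \text{ on }[\tau_{k-1},\tau_k]\times\RR^D,\qquad
\rho_{\tau_k}\big(\|J^{\tilde v}_{\tau_k}-J_k^*\|>\delta_k\big)<\delta_k .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Start from any realization, and apply Lemma~\ref{lem:deriv} of Appendix~\ref{app:stir} to $\rho_\tau$ and $L=J^*(J^v_\tau)^{-1}$. It gives $\rho_\tau$-preserving diffeomorphisms $S_n$, generated by fields that have a common compact support and tend uniformly to zero. The normalized Jacobian of $S_n\circ F^\tau$ at the point $S_n(y)$ is
\[
(\det dS_n(y))^{-1/D}\,dS_n(y)\,J^v_\tau(y).
\]
Here $\det dS_n=\rho_\tau/(\rho_\tau\circ S_n)\to1$. Also $J^*\circ S_n\to J^*$ in probability, by Lusin's theorem and the invariance of $\rho_\tau$. So this normalized Jacobian is as close to $J^*$ in probability as we wish, if we first fix the accuracy in the lemma and then take $n$ large.

For (i), start from a realization with $q^v_\tau$ near $\mu$, using Theorem~\ref{thm:main}. Since $S_n\to\mathrm{Id}$ uniformly, $S_{n\sharp}q^v_\tau$ is also near $\mu$. Insert $S_n$ by Lemma~\ref{lem:insert}.

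For (ii), proceed by induction on $k$, with $\tau=\tau_k$ and $F$ the flow constructed so far. Let $S_n^\theta$, $0\le\theta\le1$, be the flow that generates $S_n$, and let $\theta(t)$ increase affinely from $0$ to $1$ on $[\tau_{k-1},\tau_k]$. On this interval replace $F^t$ by
\[
F^t\circ(F^\tau)^{-1}\circ S_n^{\theta(t)}\circ F^\tau .
\]
This map still pushes $\rho_0$ to $\rho_t$. Its velocity differs from $v$ by $\dot\theta$ times the push-forward of the generating field under $F^t\circ(F^\tau)^{-1}$. The difference has compact support in $(\tau_{k-1},\tau_k)\times\RR^D$, and tends uniformly to zero as $n\to\infty$.
\end{proof}

\textbf{Robustness without alignment.} Take a Gaussian path to a closed $C^1$ submanifold of dimension $1\le d<D$. Let $V(y)$ be a Borel field of $d$-planes, each containing a normal vector to $M$ at a point nearest to $y$. Let $J^*_k$ multiply $V$ by $k^{D-d}$ and $V^\perp$ by $k^{-d}$, and take $\delta_k$ small and summable. Part (ii) gives a model uniformly close to the standard one. By the Borel--Cantelli lemma, its leading Lyapunov subspace at the times $\tau_k$ almost surely approaches $V$, so it is misaligned. By Theorem~\ref{thm:gauss}, it is nevertheless robust to all bounded errors of bounded divergence. The same construction shows that the stability of alignment in the $C^1$ topology \cite[Lemma 4.4]{cdc} does not extend to the uniform topology, even among exact models of one path.

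\textbf{Alignment without robustness.} By part (i), imposing alignment with high probability at time $\tau$ does not shrink $\mathcal K_\tau$. The following example is more concrete. It needs no rearrangements, all its trajectories converge, and one model fails for all error sizes.

\begin{proposition}[An aligned model that loses every sample]\label{prop:ratchet}
There are a path from the standard Gaussian to the uniform law on $M=[0,1]^{D-1}\times\{0\}$ and a realization by gradient fields such that the following hold for every seed.
\begin{enumerate}
\item[(i)] For $t$ near $1$, the leading $D-1$ Lyapunov vectors span $\RR^{D-1}\times\{0\}$. Their singular values have positive limits, and the last singular value is $1-t$.
\item[(ii)] Under the error $\chi=\epsilon e_D$, every derivative of the sample with respect to $\epsilon$, taken at $\epsilon=0$, tends to zero as $t\to1$.
\item[(iii)] For every $\epsilon>0$, the sample converges to a point at distance $1$ from $M$.
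\end{enumerate}
\end{proposition}

\begin{proof}
In the first $D-1$ coordinates use the flow $x_i\mapsto(1-t)x_i+t\,\PP(Z_1\le x_i)$, with $Z_1$ standard Gaussian. For the last coordinate, put $s=\log\frac1{1-t}$, and for $k\ge1$ put $s_k=k^3$ and $p_k=k+2(-1)^k$. Let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$. Use the flow
\[
f_t(y)=(1-t)y+\sum_{k\ge1}\theta_k(s)\,H(y-p_k),\qquad \theta_k(s)=H(s-s_k)-H(s-s_{k+1}).
\]
The weights are nonnegative and sum to one for $s\ge2$. During $[s_k+1,s_{k+1}]$ only step $k$, located on $[p_k,p_k+1]$, is present. During $[s_k,s_k+1]$ it replaces step $k-1$.

Each $f_t$ is a diffeomorphism, and $f_0=\mathrm{Id}$. The velocity is admissible, and it is a gradient because each component depends on its own coordinate only. The last component of the score grows at most linearly, so \eqref{eq:A} holds. Since $p_k\to\infty$, on any bounded set we have $f_t(y)=(1-t)y$ for $t$ near $1$. This identifies the target and proves (i).

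Write the last coordinate of the perturbed trajectory as $f_t(y(s))$. Then
\[
\frac{dy}{ds}=\frac{\epsilon\,(1-t)}{f_t'(y)},\qquad y(0)=y_0 ,
\]
and the right side equals $\epsilon$ away from the steps that are present. Choose $s^*$ after which all such steps lie beyond $y_0+1$. For fixed $s>s^*$ and sufficiently small $|\epsilon|$, the last coordinate is $(1-t)\big(y(s^*)+\epsilon(s-s^*)\big)$, and $y(s^*)$ is smooth in $\epsilon$. This proves (ii).

Now fix $\epsilon>0$. Then $y$ increases at speed at most $\epsilon$, so $(1-t)y\to0$. The interval $[s_k+1,s_{k+1}]$ has length at least $3k^2$, whereas $p_k\le k+2$. On this interval $y$ has speed $\epsilon$ as long as $y<p_k$. Hence $y(s_{k+1})\ge p_k$ for all large $k$.

If $k$ is even, then $p_k>p_{k+1}+1$, so the next step appears \emph{behind} the sample. Thus $y(s_j)>p_j+1$ for some arbitrarily large $j$. This inequality propagates. Indeed, $y$ then has speed $\epsilon$ throughout $[s_j+1,s_{j+1}]$, so $y(s_{j+1})\ge y_0+3\epsilon j^2>p_{j+1}+1$. Eventually $y$ therefore lies beyond every step that is present, and $f_t(y)=(1-t)y+1\to1$.
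\end{proof}

This example does not contradict \cite[Proposition 4.1]{cdc}, which also assumes that the inexact model is close to the target. It shows that alignment cannot replace that assumption.

\section{Related Work}

Besides \cite{cdc}, the closest results concern particular samplers. Pidstrigach \cite{pid} proves support recovery for the reverse SDE by Girsanov's theorem. Alieva, Iyer, Novikov and Ryzhik \cite{alieva} allow a fixed relative score error for stochastic samplers on smooth manifolds. Li, Shen, Hsieh and He \cite{li} identify $o(\sigma^{-2})$ as a score accuracy that suffices for concentration on the manifold. Cao, Wu and Chandramoorthy \cite{cao} study the support under guidance, and Fukumizu et al.\ \cite{fuku} compute terminal Lyapunov exponents for optimal transport flow matching. The SDE results need no bound on the divergence of the error, so ours do not contain them. Ours cover all realizations of an arbitrary path and have matching lower bounds.

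The function $g_t$ appears in error estimates for deterministic samplers, for example in \cite{albergo}. Its exponential integrability is the classical hypothesis for quasi-invariance of a measure under a flow \cite{cruzeiro,af}, and \eqref{eq:z} is an estimate of that kind. Horvat and Pfister \cite{hp} study the freedom to add marginal-preserving fields. They observe that it can spoil estimates of intrinsic dimension from the Jacobian, which anticipates Theorem~\ref{thm:jac}(ii). Obzherin and Khrulkov \cite{ok} ask when this freedom can make a numerical step exact.

Several tools are borrowed. The final step of Theorem~\ref{thm:main} is a form of the classical link between majorization and mixing \cite{ryff}. Equation \eqref{eq:ode} is a continuous-time counterpart of the composition of trade-off functions used for group privacy \cite{drs}. Greedy majorization under fast controls also appears in quantum cooling \cite{stk}. Lemma~\ref{lem:perm} is the standard approximation of measure-preserving maps by diffeomorphisms \cite{bg}. Rotating small ellipses to alter Lyapunov vectors comes from smooth ergodic theory \cite{bochi}, and diffeomorphisms with prescribed derivative are constructed in \cite{ggh}. To our knowledge, the exact description of the predicted laws, the resulting criterion and thresholds, and Proposition~\ref{prop:ratchet} are new.

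\section{Conclusion and limitations}

One scalar equation contains everything that a probability path guarantees about the predicted law under a given error. All realizations are robust exactly when the mass that the path leaves away from the data eventually lies below every positive solution of this equation. Gaussian tails give a wide margin, while Student tails lead to a finite critical error. Alignment at the terminal time is a separate property, which can be imposed or removed with an arbitrarily small change in the predicted law.

\textbf{Limitations.} Except in Proposition~\ref{prop:ratchet}, the extremal realizations depend on the error and may move very fast, and their outputs are limits along chosen stopping times. They show what can be deduced from the path, and need not resemble trained networks. We do not treat the critical case $\epsilon=\epsilon_c$, or the worst case under a bound on speed or kinetic energy. Our results also leave room for guarantees based on uniform control of the Jacobian at all intermediate times.

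\appendix

\section{Properties of the response profile}\label{app:profile}

Fix $\tau<1$. By Scheff\'e's lemma, $t\mapsto\rho_t$ is continuous in $L^1$, so the family $(\rho_t)_{t\le\tau}$ is tight. By \eqref{eq:A}, the integrals $\int g_t^2\,d\rho_t$ are bounded. The Cauchy--Schwarz inequality then shows that the tails of $g_t\rho_t$ are uniformly small. Together with smoothness, this makes $t\mapsto g_t\rho_t$ continuous in $L^1$.

Let $\varphi_n(x)=\varphi(x/n)$, where $\varphi$ is a smooth cutoff equal to one on the unit ball. Linear growth of $\chi$ gives
\[
\Big|\int\varphi_ng_t\,d\rho_t\Big|=\Big|\int\nabla\varphi_n\cdot\chi_t\,d\rho_t\Big|\le C\rho_t(|x|\ge n)\to0 .
\]
So $g_t$ has mean zero.

We have $I_t(m)=\int_0^mg_t^\downarrow$, where $g_t^\downarrow$ is the decreasing rearrangement of $g_t$ under $\rho_t$. Thus $I_t$ is concave and vanishes at $0$ and $1$. The law of $g_t$ is weakly continuous in $t$ and has bounded second moments. So $g_t^\downarrow$ is continuous in $L^1(0,1)$, and $I$ is jointly continuous. Being concave and uniformly bounded, the functions $I_t$ are uniformly Lipschitz on compact subsets of $(0,1)$.

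Finally, \eqref{eq:A} and Jensen's inequality give $\int_A|g_t|\,d\rho_t\le c^{-1}n\log(C/n)$ when $\rho_t(A)=n$. Apply this to a top set and to its complement. We get $0\le I_t(m)\le c^{-1}n\log(C/n)$ for both $n=m$ and $n=1-m$. By Osgood's criterion, solutions of \eqref{eq:ode} can neither reach nor leave the endpoints during $[0,\tau]$. The flow therefore consists of increasing homeomorphisms.

\section{Stirring a density}\label{app:stir}

Let $\rho$ be a smooth positive probability density. A \emph{$\rho$-stirring} is the time-one map of a smooth field $W_\theta(x)$ that has compact support in $(0,1)\times\RR^D$ and satisfies $\dv(\rho W_\theta)=0$. Stirrings preserve $\rho$, and a composition of stirrings is a stirring.

Two smooth positive volume forms on $\RR^D$, $D\ge2$, with the same finite total volume are related by a diffeomorphism \cite{gs}. Hence there is a diffeomorphism $\Theta:\RR^D\to(0,1)^D$ that takes $\rho$ to Lebesgue measure. It lets us construct stirrings on the cube.

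\begin{lemma}\label{lem:perm}
Let $(A_i)$ and $(B_i)$ be finite partitions with $\rho(A_i)=\rho(B_i)$. For every $\delta>0$, some $\rho$-stirring $S$ satisfies $\sum_i\rho(SA_i\triangle B_i)<\delta$.
\end{lemma}

\begin{proof}
Work on the cube. Approximate both partitions in measure by unions of cells of a fine grid, with the same number of cells for $A_i$ as for $B_i$. A permutation of the cells matches the two approximations, and it is a product of transpositions of cells that share a face. It suffices to realize one such transposition, up to arbitrarily small measure, by a stirring supported in the union of the two cells.

After an affine change of variables, the union is $(-1,1)^D$ and the common face is $\{x_1=0\}$. Put $\mathcal H=(1-x_1^2)(1-x_2^2)$. Each level curve $\{\mathcal H=c\}$ in the square, $0<c<1$, is a periodic orbit of $\nabla^\perp\mathcal H$, with smooth period $T(c)$. The half-turn $(x_1,x_2)\mapsto-(x_1,x_2)$ preserves each orbit, commutes with the flow, and has order two. So it is the shift by half a period. Take
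\[
W_\theta=\beta(\theta)\,\varphi(\mathcal H,x_3,\dots,x_D)\,\tfrac12T(\mathcal H)\,\nabla^\perp\mathcal H ,
\]
where $\beta\in C_c^\infty(0,1)$ has integral one, and $\varphi$ is a cutoff supported in $(0,1)\times(-1,1)^{D-2}$. This field is divergence free. Its time-one map is the half-turn wherever $\varphi=1$, which we arrange outside a set of arbitrarily small measure.
\end{proof}

\begin{lemma}\label{lem:insert}
Let $v$ be a realization, $0<\tau<1$, and $S$ a $\rho_\tau$-stirring. There are realizations $v^h$, equal to $v$ outside a compact subset of $(\tau-h,\tau)\times\RR^D$, whose flows satisfy $F_h^\tau\to S\circ F^\tau$ and $\hF_h^\tau\to S\circ\hF^\tau$ as $h\to0$. The maps and their inverses converge in $C^1_{\mathrm{loc}}$.
\end{lemma}

\begin{proof}
Let $W$ generate $S$, and put
\[
v^h_t=v_t+\frac1h\,\frac{\rho_\tau}{\rho_t}\,W_\theta,\qquad\theta=\frac{t-\tau+h}h .
\]
Then $\dv(\rho_t(v^h_t-v_t))=0$, so $v^h$ is a realization. In the time $\theta$, the perturbed field is $h(v_t+\chi_t)+(\rho_\tau/\rho_t)W_\theta$. It converges to $W_\theta$ locally uniformly with all spatial derivatives, and so does the exact field. The claim follows from continuous dependence of flows on their fields.
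\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Apply Lemma~\ref{lem:perm} to $A_i=\hF^\tau E_i$. The fixed measure $q=q^v_\tau$ is absolutely continuous with respect to $\rho_\tau$, and $q(A_i)=\rho_0(E_i)$. So we can choose $S$ to make both $\rho_\tau(SA_i\triangle B_i)$ and $|q(S^{-1}B_i)-\rho_0(E_i)|$ arbitrarily small.

Insert $S$ by Lemma~\ref{lem:insert}. The push-forwards of any integrable density under $\hF^\tau_h$ converge in $L^1$ to its push-forward under $S\circ\hF^\tau$. This is clear for continuous densities of compact support, and follows in general by approximation. Applied to $\rho_0$, it shows that the predicted laws converge to $S_\sharp q$ in total variation. Apply it also to $\mathbf 1_{E_i}\rho_0$ and take the ratio of the two densities. This shows that the indicator of $\hF^\tau_hE_i$ converges in $\rho_\tau$-measure to that of $SA_i$. Both conclusions hold for small $h$.
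\end{proof}

\begin{lemma}\label{lem:deriv}
Let $L:\RR^D\to SL(D,\RR)$ be Borel and let $\eta>0$. There are $\rho$-stirrings $S_n$, whose fields have a common compact support in space and tend uniformly to zero, such that
\[
\limsup_n\rho(\|dS_n-L\|>\eta)\le\eta .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set of matrices $L_0\in SL(D,\RR)$ with the following property. For every bounded open set $U$ and every $\delta>0$, some volume-preserving stirring supported in $U$, with speed at most $\delta$, has derivative $L_0$ on all of $U$ except a set of measure at most $\delta$. Composing stirrings shows that $\mathcal G$ is closed under products.

It contains $Pe^\Omega P^{-1}$ for every invertible $P$ and skew-symmetric $\Omega$. To see this, use Vitali's theorem to cover most of $U$ by finitely many small disjoint ellipsoids $\{|P^{-1}(x-c)|<r\}$ inside $U$. On each use the divergence-free field
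\[
\beta(\theta)\,\varphi\big(|P^{-1}(x-c)|/r\big)\,P\Omega P^{-1}(x-c),
\]
where $\beta$ is as above, and $\varphi$ equals one on an interval $[0,1-\delta']$ and vanishes near $1$. The speed is $O(r)$, and the time-one map has derivative $Pe^\Omega P^{-1}$ on most of the ellipsoid. Products of conjugates of rotations form a noncentral normal subgroup of $SL(D,\RR)$. Such a subgroup is the whole group, so $\mathcal G=SL(D,\RR)$.

Transfer $L$ to the cube as $(d\Theta\,L\,(d\Theta)^{-1})\circ\Theta^{-1}$. Approximate this field in measure by one that is constant on each of finitely many disjoint open cubes, compactly contained in $(0,1)^D$, and is the identity elsewhere. Choose the approximation so that its transfer $L'$ back to $\RR^D$ satisfies $\rho(\|L'-L\|>\eta/2)\le\eta$. Apply the defining property of $\mathcal G$ on each cube with $\delta=1/n$, and conjugate by $\Theta$. The resulting fields tend uniformly to zero on a fixed compact set, and $dS_n\to L'$ in $\rho$-measure.
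\end{proof}

\end{document}
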